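# The Fréchet Mean of All Graphs Has an Evenly Spaced Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When graphs are compared through the $\ell_2$ distance between their adjacency spectra, a Fréchet mean is a graph whose spectrum is nearest to the average spectrum. Averaging erases the fluctuations of the eigenvalues, and it is not clear that any graph can have so regular a spectrum. We settle this for the set of all graphs on $n$ vertices. The Fréchet mean matches all $n$ averaged eigenvalues with total error at most $n^{-\delta}$, and its eigenvalues are locally equally spaced. The proof rests on an inverse eigenvalue theorem: subject to conditions on the first two moments and the extreme eigenvalues, every arrangement of points within $n^\delta$ spacings of the semicircle law is approximated by a graph spectrum with error $n^{-\delta}$.

## 1. Introduction

Ferguson and Meyer [1] summarize a set of graphs by its Fréchet mean for the adjacency spectral pseudometric. They identify the ideal mean with a graph whose spectrum is the average spectrum, and note that the resulting inverse eigenvalue problem lacks a supporting theory. They then keep only the $c$ largest eigenvalues. At that resolution, they observe, a single draw from a stochastic block model is already close to the mean.

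We ask what happens when no eigenvalue is discarded. **Does the mean of random graphs still have the spectrum of a random graph?** The eigenvalues of a random graph are irregularly spaced, while their expectations vary smoothly. If the constraint that entries be 0 or 1 forces some irregularity, the Fréchet mean must retain it.

We answer the question for the uniform measure, which is the one-block model with edge probability $1/2$. The irregularity disappears entirely. There are two steps: (1) near the semicircle law, the eigenvalues of a graph can be prescribed with a mean square error far below their spacing; (2) the expected eigenvalues are evenly spaced. The first step is the main contribution.

Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 states the results and Section 6 describes the construction. The technical proofs are in the appendices.

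## 2. State of the Art

The Fréchet mean of Erdős–Rényi graphs has been determined for the Hamming distance [4] and for the Frobenius distance between Laplacians [5]. For the spectral distance, the closest result is in [2]. It states, under density and separation assumptions, that the $c$ largest eigenvalues of the mean approach their averages, with $c$ fixed. For the full spectrum, [3] bounds the number of edges of the mean and identifies the nonconvexity of the set of spectra as an obstacle.

The rigorous inverse results for unweighted graphs that we know concern coarser data, such as the spectral radius [6], finitely many extreme eigenvalues [7], or intervals free of eigenvalues [8]. The method of [9] targets a whole spectrum but is heuristic.

For our problem, the best available bound comes from using a random graph as the candidate. Eigenvalue rigidity [10] places it within $n^{o(1)}$ of the average spectrum. This error does not tend to zero, and it says nothing about gaps. Indeed, a bulk eigenvalue of the Gaussian orthogonal ensemble (GOE) fluctuates by about $\sqrt{\log n}$ spacings [11], and Erdős–Rényi matrices have the GOE gap distribution [12].

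Our construction borrows several ideas:

- splitting a spectrum by an involution, as for 2-lifts [15];
- rounding a Gaussian vector to signs, as in [16];
- describing a Schur complement by a Cauchy matrix ensemble, as in scattering theory [17];
- recording spectral shifts by Jost functions [18].

Lemma 2 is close in spirit to the concentration arguments for approximate commutants in [19].

## 3. Notation

Let $\mathcal G$ be the set of simple graphs on $\{1,\dots,n\}$. For $G\in\mathcal G$, let $\sigma(G)=(\lambda_1\ge\dots\ge\lambda_n)$ be the spectrum of its adjacency matrix $A$.

**Definition 1 (Adjacency spectral pseudometric).** We set $d_A(G,G')=\|\sigma(G)-\sigma(G')\|_2$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\ell=\log n$. We write $\mathcal N_H(t)$ for the number of eigenvalues of a matrix $H$, or of entries of a vector $H$, that exceed $t$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.

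The semicircle density and its tail are
$$\rho(t)=\frac1{2\pi}\sqrt{(4-t^2)_+},\qquad \Phi(t)=\int_t^\infty\rho .$$
We write $t=2\cos\theta$ with $\theta\in[0,\pi]$, and put $\theta=0$ for $t>2$ and $\theta=\pi$ for $t<-2$.

## 4. The Fréchet Mean and Empirical Fréchet Mean

**Definition 2.** A *Fréchet mean* of a probability measure on $\mathcal G$ is a minimizer of $G\mapsto\mathbb E\,d_A^2(G,G')$, where $G'$ is drawn from the measure. An *empirical Fréchet mean* of $G_1,\dots,G_M$ is a Fréchet mean of their empirical measure.

Put $\bar\gamma=\mathbb E\,\sigma(G')$. The objective equals $\|\sigma(G)-\bar\gamma\|_2^2$ plus a constant, so a Fréchet mean is a graph whose spectrum is nearest to $\bar\gamma$. We shall reach all targets in the following class.

**Definition 3 (Admissible spectrum).** Let $\gamma_1\ge\dots\ge\gamma_n$ and $\hat\gamma_j=(2\gamma_j+1)/\sqrt n$. The vector $\gamma$ is *$\delta$-admissible* if

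- **(a)** $|\mathcal N_{\hat\gamma}(t)-n\Phi(t)|\le n^\delta$ for all $t$, and $|\hat\gamma_j|\le 2+n^{-3/5}$ for $j\ge2$;
- **(b)** $\sum_j\gamma_j=0$, $\ |\gamma_1-n/2|\le\sqrt{\log n}$, and $\big|\gamma_1-\|\gamma\|_2^2/n-\tfrac12\big|\le n^{-1/4}$.

## 5. Main Results

There is an absolute constant $\delta>0$ such that the following theorems hold for all large $n$.

**Theorem 1 (The Fréchet mean attains the whole average spectrum).** *Every Fréchet mean $G^*$ of the uniform measure on $\mathcal G$ satisfies*
$$\|\sigma(G^*)-\mathbb E\,\sigma(G)\|_2\le n^{-\delta}.$$
*If $G_1,\dots,G_M$ are independent and uniform, then with probability $1-o(1)$, uniformly in $M$, every empirical Fréchet mean $G_M^*$ satisfies*
$$\Big\|\sigma(G_M^*)-\frac1M\sum_{i=1}^M\sigma(G_i)\Big\|_2\le n^{-\delta}.$$

*Proof.* The average spectrum is admissible by Lemma 7. Theorem 2 gives a graph whose spectrum is within $n^{-\delta}$ of it, and a Fréchet mean is at least as close. $\square$

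**Theorem 2 (Inverse eigenvalue theorem below the level spacing).** *For every $\delta$-admissible $\gamma$ there is a graph $G\in\mathcal G$ with $\|\sigma(G)-\gamma\|_2\le n^{-\delta}$.*

The proof is given in Appendix E.

These norms are not normalized. The spectrum has norm of order $n$, and consecutive eigenvalues are about $n^{-1/2}$ apart. The root mean square error per eigenvalue is therefore $O(n^{-\delta})$ spacings. This is enough to read off the gaps of the mean.

**Theorem 3 (The mean of all graphs is evenly spaced).** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the spectrum of any Fréchet mean of the uniform measure, and define $t_j$ by $\Phi(t_j)=j/n$. For every $\varepsilon>0$, all but $o(n)$ indices $j$ satisfy*
$$\big|2\sqrt n\,\rho(t_j)\,(\lambda_j-\lambda_{j+1})-1\big|\le\varepsilon .$$

The proof is given in Appendix F.

**Remark 1.** Theorem 2 realizes any local pattern. Take points $\hat\gamma_2,\dots,\hat\gamma_n\in[-2,2]$ whose counting function is within $n^{\delta/2}$ of $n\Phi$, and set $\gamma_1=n/2$. An affine map within $O(n^{\delta/2-1})$ of the identity enforces (b) and preserves (a). For example, there are graphs with a semicircular bulk in which almost all eigenvalues come in tight clusters of 100.

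**Remark 2.** The error in Theorem 2 cannot be superpolynomially small. Since $\|\sigma(G)\|_2^2$ is an even integer, an admissible $\gamma$ for which $\|\gamma\|_2^2$ is odd lies at distance at least $1/(2n)$ from every spectrum.

## 6. Constructing the Graph for Theorem 2

We start from a random graph on almost all the vertices and steer its spectrum by attaching a few more. The parameters are
$$T=\lceil n^\delta\rceil,\quad \beta=T^{-5},\quad \eta=T^{-100},\quad w=T^{160},\quad w'=w/\eta^3,$$
$$W=2w+w',\qquad N=\lfloor n/2\rfloor-W,\qquad s=\sqrt{N/2}.$$

### 6.1 Two sectors

Group the vertices in pairs and take
$$A=\begin{pmatrix}P&Q\\Q&P\end{pmatrix},$$
where $P$ and $Q$ are symmetric 0–1 matrices and $P$ has zero diagonal. The spectrum of $A$ is the union of the spectra of the *sectors* $A^\pm=P\pm Q$.

The first $N$ pairs form the *base*, on which $P$ and $Q$ are uniformly random. The other vertices are *new* and are mutually nonadjacent. Each matrix $H=(A^\pm+\frac12I)/s$ then has the form
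$$H=\begin{pmatrix}B+\iota J/s&X\\X^T&I/(2s)\end{pmatrix},\tag{1}$$
with $\iota=1$ in the $+$ sector and $\iota=0$ in the $-$ sector. The matrix $B=B^\pm$ has independent symmetrically distributed entries, of variance $1/N$ off the diagonal and $1/(2N)$ on it.

A new pair $l$ contributes to $X$ the column $(\iota\mathbf 1+y^\pm)/s$, where
$$y_a^+=P_{al}+Q_{al}-1,\qquad y_a^-=P_{al}-Q_{al}.$$
The possible choices of $(y^+,y^-)$ are exactly the pairs of vectors in $\{0,\pm1\}^N$ with complementary supports. **Once the supports are fixed, the signs can be chosen separately in the two sectors.**

If $n$ is odd, the remaining vertex is joined to both or neither vertex of each base pair, uniformly at random. This adds to the $+$ sector a column $(\mathbf 1+y)/(\sqrt2s)$ with $y\in\{\pm1\}^N$.

We call a matrix of the form (1), containing any subset of the new columns, an *extension* of $B$.

### 6.2 Choosing the signs

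Let $H$ be an extension, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $u_j$. Let $\eta/2\le q\le1$. A *$q$-random set* contains each of $1,\dots,N$ independently with probability $q$. We call weights $\phi_j$ *feasible* if
$$\phi_j=2q\,(1+\sqrt q\,\ell^{-4}f_j),\qquad |f_j|\le1,\qquad f_j=0\ \text{ when }|\mu_j|>2,\qquad \Big|\sum_jf_j\Big|\le n^{0.9}.$$
The next algorithm produces a vector $y$ for which $2(u_j^Ty)^2$ has mean close to $\phi_j$ for most $j$.

**Algorithm 1 (One column).** *Input:* $H$, feasible weights, and a $q$-random set $S$.

1. Let $F$ be the upper left $N\times N$ block of $\sum_jf_ju_ju_j^T$. Obtain $\tilde F$ by setting to zero its diagonal and all entries of modulus above $\sqrt q$.
2. Draw a centered Gaussian vector $g\in\mathbb R^S$ with covariance $\ell^{-2}I+q^{-1/2}\ell^{-4}\tilde F_{SS}$.
3. For $a\in S$, draw independent signs $y_a$ with means $g_a$. Put $y_a=0$ outside $S$.

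If $\|\tilde F_{SS}\|>\sqrt q\,\ell^2$ or $\|g\|_\infty>1$, use uniform signs on $S$ instead.

A *batch* consists of independent runs with the same $H$, $q$ and weights.

### 6.3 The full construction

**Algorithm 2.** *Input:* an admissible $\gamma$.

1. Assign $\gamma^+=(\gamma_1,\gamma_3,\dots)$ and $\gamma^-=(\gamma_2,\gamma_4,\dots)$ to the two sectors.
2. Draw the base, conditioned on the three counts in (8). If $n$ is odd, add the unpaired vertex.
3. Draw the supports, independently for each new pair. For $w$ pairs the $+$ support is $(\eta/2)$-random. For another $w$ pairs the $-$ support is $(\eta/2)$-random. For the last $w'$ pairs the $+$ support is $\frac12$-random.
4. In each sector, add three batches in this order:
   - the $w$ *heavy* columns, with $q=1-\eta/2$ and $\phi_j=2-\eta$;
   - the $w'$ *balancing* columns, with $q=1/2$ and the weights (10);
   - the $w$ *light* columns, with $q=\eta/2$ and the weights (13).

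Within one sector, the supports are independent of each other and of the base. Each sector, considered alone, therefore receives fresh random supports at every batch. We analyze the sectors separately and take a union bound.

The light columns do the fine tuning. Varying their weights moves each eigenvalue by up to about $w\eta^{3/2}=T^{10}$ spacings, while their randomness moves it by only about $\eta\sqrt w=T^{-20}$ spacings. A light column in one sector forces a heavy column in the other. Together these distort the eigenvalue density, and the balancing columns cancel the distortion.

## 7. Conclusion

For uniform random graphs, the average of the full spectra is itself a spectrum up to a vanishing error. The Fréchet mean therefore inherits the regularity created by averaging, and its eigenvalue gaps do not resemble those of the data.

We have treated only edge probability $1/2$. At other densities, a light column in the $+$ sector would give a vertex of the wrong degree. The exponent $\delta$ is very small, and the construction is not intended for practical graph sizes.

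---

## Appendix A. Classic Results

**A.1. Rigidity** [10, Theorems 2.1 and 2.2, after scaling by $1+O(1/N)$]. Let $B$ be a symmetric $N\times N$ matrix with independent centered entries that are uniformly subgaussian relative to their standard deviations. Suppose that the off-diagonal variances are $1/N$ and that the diagonal entries have a common variance $O(1/N)$, possibly zero. For each $\varepsilon>0$, w.o.p.,
$$\sup_t|\mathcal N_B(t)-N\Phi(t)|\le N^\varepsilon,\qquad \|B\|\le2+N^{-2/3+\varepsilon},$$
and the entries of $(z-B)^{-1}$ are $O(1)$ for $|\operatorname{Re}z|\le3$ and $\operatorname{Im}z=N^{-1+\varepsilon}$. In particular, all unit eigenvectors satisfy $\|u\|_\infty^2=O(N^{-1+\varepsilon})$.

**A.2. Concentration** [20, 21]. Let $\xi$ have independent centered coordinates that are bounded or standard Gaussian. For a fixed vector $v$ and matrix $K$, w.o.p.,
$$|v^T\xi|\le\ell\|v\|,\qquad |\xi^TK\xi-\mathbb E\,\xi^TK\xi|\le\ell^2\|K\|_F.$$
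In a product of $m$ probability spaces, the Hamming distance to a set of measure at least $1/2$ exceeds $r$ with probability at most $2e^{-r^2/(2m)}$.

**A.3. Random submatrices** [22, Theorem 1.1]. Let $F$ be symmetric of order at most $n$, with zero diagonal. Let $S$ be $q$-random and $p=2\ell$. Then
$$(\mathbb E\|F_{SS}\|^p)^{1/p}\le C\Big(\ell\max_{a,b}|F_{ab}|+\sqrt{q\ell}\,\max_a\|Fe_a\|+q\|F\|\Big).$$

**A.4. Yurinskii's coupling** [23, Chapter 10]. Let $\xi_a\in\mathbb R^d$ be independent and centered, and put $b=d\varepsilon^{-3}\sum_a\mathbb E\|\xi_a\|^3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3\varepsilon$ with probability at most $Cb(1+|\log b|)$.

To compare Gaussian vectors we also use $\|V^{1/2}-V'^{1/2}\|\le\|V-V'\|^{1/2}$ for positive semidefinite $V,V'$.

**A.5. Gap universality** ([13], in the form of [12, Theorem 3.2 and Lemma 3.4]). Let $V$ be a deterministic symmetric $n\times n$ matrix with spectrum in $(-3,n)$ and $\sup_t|\mathcal N_V(t)-n\Phi(t)|\le n^{1/100}$. Add $n^{-0.45}$ times a GOE matrix with off-diagonal variance $1/n$. For fixed $\kappa>0$ and $\kappa n\le j\le(1-\kappa)n$, the $j$th gap multiplied by $n\rho(t_j)$ has the same limit law as for the GOE. That limit is the Gaudin–Mehta law [14], whose mean is 1.

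**A.6. The largest eigenvalue.** The following expansion goes back to Füredi and Komlós [24].

**Lemma 1.** *Suppose that $\|A-J/2\|=O(\sqrt n)$ and that the degrees have mean $\bar d$ and variance $n/4+O(n^{2/3})$. Then $\lambda_1=\bar d+\frac12+O(n^{-1/3})$.*

*Proof.* Let $v=(A-\bar d)\mathbf 1/\sqrt n$, so that $\|v\|^2$ is the variance of the degrees. Let $A_\perp$ be the compression of $A$ to $\mathbf 1^\perp$. The eigenvalue equation gives $\lambda_1=\bar d+v^T(\lambda_1-A_\perp)^{-1}v$. Now use $\lambda_1=n/2+O(\sqrt n)$ and $\|A_\perp\|=O(\sqrt n)$. $\square$

**Conventions.** The symbol $\omega$ denotes a quantity $O(n^{-c})$, where $c>0$ may change from line to line but does not depend on $\delta$ once $\delta$ is small. Thus $\sqrt\omega$ and $W^C\omega$ are again $\omega$. We use these rules finitely many times and fix $\delta$ last.

"For most $t$" means for all $t\in[-2,2]$ outside a set of measure $\omega$. Suppose that for most $t$ a statement holds with probability $1-\omega$. By Fubini's theorem and Markov's inequality, with probability $1-\omega$ it then holds for most $t$.

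## Appendix B. Matrices that almost commute with $B$ have few large entries

For an $N\times N$ matrix $Z$, write $Z^\circ=Z-(\operatorname{tr}Z/N)I$.

**Lemma 2.** *W.o.p., $B=B^\pm$ has the following two properties.*

1. *$\|B\mathbf 1\|^2=N+O(\ell^2\sqrt N)$.*
2. *Let $F$ be symmetric, with $\|F\|\le1$ and $\|FB-BF\|_F\le n^{0.26}$. Let $Z$ be symmetric with entries in $\{0,\pm1\}$, at most $n^{1.01}$ of them nonzero. Then $|\operatorname{tr}FZ^\circ|\le n^{0.95}$.*

*Proof.* The law of $B$ is invariant under conjugation by signed permutation matrices. We may therefore replace $\mathbf 1$ by an independent uniform sign vector, and part 1 follows from A.1 and A.2.

For part 2, fix $Z$ and put $\Delta=n^{-0.16}$. Let $u,v$ be unit vectors with entries at most $n^{-1/2+o(1)}$ in modulus, and let $O$ be a uniform signed permutation matrix. Then
$$\mathbb E\,(u^TO^TZ^\circ Ov)^2\le n^{-2+o(1)}\|Z^\circ\|_F^2 .$$
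For the off-diagonal part of $Z^\circ$ this follows by averaging over the signs. The diagonal part is a centered permutation statistic, of variance at most $\frac1{N-1}\sum_a(Z^\circ_{aa})^2\sum_au_a^2v_a^2$.

By A.1, $B$ has $O(n^2\Delta)$ pairs of eigenvalues within $\Delta$ of each other. Markov's inequality shows that, with probability at least $1/2$, its eigenpairs satisfy
$$\sum_{|\mu_i-\mu_j|\le\Delta}(u_i^TZ^\circ u_j)^2\le n^{0.86}.\tag{2}$$
By A.2, except with probability $2e^{-cn^{1.04}}$, we can change at most $n^{1.52}$ independent entries of $B$ to obtain a matrix $B'$ satisfying (2). There are only $\exp(O(n^{1.01}\ell))$ matrices $Z$. So w.o.p. such a $B'$ exists for every $Z$.

We have $\|B-B'\|_F=O(n^{0.26})$, and hence $\|FB'-B'F\|_F=O(n^{0.26})$. Compute $\operatorname{tr}FZ^\circ$ in the eigenbasis of $B'$. By Cauchy–Schwarz, the pairs in (2) contribute at most $\sqrt N\,n^{0.43}$. On the other pairs $F$ has Frobenius norm $O(n^{0.26}/\Delta)$, so they contribute $O(n^{0.42+0.505})$. $\square$

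Until the end of Appendix E, $B$ is fixed and satisfies A.1 and Lemma 2. By interlacing, every extension obeys
$$|\mathcal N_H(t)-N\Phi(t)|\le CW\qquad\text{for all }t.\tag{3}$$

## Appendix C. The new columns can be replaced by Gaussian columns

**Lemma 3.** *Let $y$ be the output of Algorithm 1, and put $\Sigma=qI+q^{3/2}\ell^{-4}\tilde F$.*

1. *For fixed $v$ and $K$, w.o.p. $|v^Ty|\le W\|v\|$ and $|y^TKy-\operatorname{tr}K\Sigma|\le W\|K\|_F$.*
2. *Let $U$ be a fixed $N\times d$ matrix with $d=O(n^{0.001})$, $\|U\|\le1$, and entries at most $n^{-1/8}$ in modulus. Then $U^Ty$ can be coupled with a centered Gaussian vector of covariance $U^T\Sigma U$ so that they differ by at most $n^{-0.02}$ with probability $1-\omega$.*

*Proof.* The rows of $F$ have norm at most 1, so the moduli of the large entries in a row sum to at most $q^{-1/2}$. Thus $\|\tilde F\|\le3q^{-1/2}$. By A.3 and Markov's inequality, $\|\tilde F_{SS}\|\le\sqrt q\,\ell^2$ w.o.p. The covariance of $g$ then lies between $0$ and $2\ell^{-2}I$, so $\|g\|_\infty\le1$ w.o.p. We may ignore the fallback to uniform signs.

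For any matrix $M$ with zero diagonal, A.2 applied to the centered indicators of $S$ gives, w.o.p.,
$$\sum_{a,b\in S}M_{ab}=q^2\sum_{a,b}M_{ab}+O\big(\ell^2(\|M\|_F+\|M\mathbf 1\|+\|M^T\mathbf 1\|)\big).\tag{4}$$

*Part 1.* Write $y=g+(y-g)$. Apply A.2 first to $y-g$ given $(S,g)$, and then to $g$ given $S$. This proves the linear bound, and also
$$y^TKy=\sum_{a\in S}K_{aa}+q^{-1/2}\ell^{-4}\sum_{a,b\in S}K_{ab}\tilde F_{ab}+O(\ell^3\|K\|_F).$$
The first sum is $q\operatorname{tr}K+O(\ell\|K\|_F)$. For the second, use (4) with $M_{ab}=K_{ab}\tilde F_{ab}$. All three norms in (4) are at most $\|K\|_F$, because the rows of $\tilde F$ have norm at most 1.

*Part 2.* Given $(S,g)$, the vector $U^T(y-g)$ is a sum of independent centered vectors whose third absolute moments add up to $O(d^{3/2}n^{-1/8})$. By A.4 with $\varepsilon=n^{-1/40}$, it can be replaced by a conditionally Gaussian vector. By A.2, the conditional covariance has entries
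$$\sum_{a\in S}(1-g_a^2)U_{ai}U_{aj}=q(1-\ell^{-2})(U^TU)_{ij}+O(Wn^{-1/8}).$$
Given $S$, the vector $U^Tg$ is Gaussian. By A.2 and by (4) with $M_{ab}=U_{ai}\tilde F_{ab}U_{bj}$, its covariance is
$$q\ell^{-2}U^TU+q^{3/2}\ell^{-4}U^T\tilde FU$$
up to $O(Wn^{-1/8})$ in each entry.

Write the two vectors as square roots of their conditional covariances applied to independent standard Gaussian vectors. Replacing these covariances by the deterministic approximations costs $O(dWn^{-1/16})$. The two approximations add up to $U^T\Sigma U$. $\square$

If $y'$ is a column drawn before $y$, two applications of the linear bound give $|y^TKy'|\le W^2\|K\|_F$ w.o.p.

**Lemma 4.** *Let $H'$ be obtained from an extension $H$ by adding a batch of $k\le W$ columns with feasible weights. Let $z_j\in\mathbb R^k$ be independent standard Gaussian vectors, and put*
$$\Gamma(t)=\frac1N\sum_j\frac{\phi_j\,z_jz_j^T}{t-\mu_j}.$$
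*For most $t$ there is a coupling in which, with probability $1-\omega$,*
$$\mathcal N_{\Gamma(t)}(t+\omega)\le\mathcal N_{H'}(t)-\mathcal N_H(t)\le\mathcal N_{\Gamma(t)}(t-\omega).$$

*Proof.* Let $X$ contain the columns of the batch, padded with zeros, and let $\mathsf G=(t-H)^{-1}$. By the Schur complement formula, $\mathcal N_{H'}(t)-\mathcal N_H(t)$ is the number of eigenvalues of $X^T\mathsf GX$ above $t-1/(2s)$. It suffices to arrange that $\|X^T\mathsf GX-\Gamma(t)\|\le\omega$.

Put $L=n^{0.001}$, and discard all $t$ within $1/(LN)$ of an eigenvalue.

*The mean of the columns.* In the $+$ sector the columns are $\sqrt2e+y/s$, where $e=\mathbf 1/\sqrt N$. We have $\|He-\sqrt{2N}e\|=O(\sqrt W)$ and $\mu_j=O(\sqrt W)$ for $j\ge2$. Hence
$$\sum_{j\ge2}(u_j^Te)^2=O(W/n).\tag{5}$$
Integrating over the remaining $t$ gives $\int|e^T\mathsf Ge|\,dt\le\omega$ and $\int\|\mathsf Ge\|^2dt=O(WL)$. By Lemma 3, all terms of $X^T\mathsf GX$ that involve $e$ are $\omega$ for most $t$. We may thus take the columns to be $y/s$ in both sectors.

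*The covariance.* The matrix $\sum_jf_ju_ju_j^T$ commutes with $H$. Also, $H-B\oplus0$ equals $\iota\sqrt{2N}ee^T$ plus a matrix of Frobenius norm $O(\sqrt W)$. Using (5), and $f_1=0$ in the $+$ sector, we get $\|FB-BF\|_F=O(\sqrt W)$.

Apply Lemma 2 twice. First let $Z$ be the sign pattern of the large off-diagonal entries of $F$, of which there are at most $N/q$. Then let $Z$ be diagonal, with entries $\operatorname{sign}(F_{aa}-\operatorname{tr}F/N)$. Since $|\operatorname{tr}F|\le n^{0.9}+O(W)$, we obtain $\sum_{a,b}|F_{ab}-\tilde F_{ab}|=O(n^{0.95})$. Consequently
$$R=2\Sigma\oplus0-\sum_j\phi_ju_ju_j^T\qquad\text{satisfies}\qquad\|R\|_1=O(n^{0.95}).$$
Put $r_j=u_j^T|R|u_j$, where $|R|=(R^2)^{1/2}$. At most $O(n^{0.97})$ indices have $r_j>n^{-0.02}$.

*Localized eigenvectors.* For $|x|\le3$, let $\Psi(H)=(I+n(x-H)^2)^{-1}$. By A.1, $\Psi(B)_{aa}\le n^{-1/3}$. The difference $\Psi(H)-\Psi(B)\oplus0$ has rank $O(W)$ and norm at most 1. Therefore
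$$\sum_a\big(\Psi(H)_{aa}-n^{-1/3}\big)_+=O(W).$$
On the other hand, $\Psi(H)_{aa}\ge\frac12\sum u_j(a)^2$, the sum being over $|\mu_j-x|\le n^{-1/2}$. So only $O(Wn^{1/4})$ of these indices have $\|u_j\|_\infty>n^{-1/8}$. Covering $[-3,3]$ by such windows gives $O(Wn^{3/4})$ indices in total.

Discard all $t$ within $L/N$ of an eigenvalue with $r_j>n^{-0.02}$ or $\|u_j\|_\infty>n^{-1/8}$. This removes a set of measure $\omega$.

*Nearby eigenvalues.* By (3), $O(L)$ indices satisfy $|\mu_j-t|\le L/N$. The compression of $R$ to their eigenvectors has norm $O(Ln^{-0.02})$. By Lemma 3, for each column $l$ we can couple the numbers $\sqrt2\,u_j^Ty_l$ with $\sqrt{\phi_j}\,z_j(l)$, with error $O(L\ell n^{-0.01})$. Since $N|t-\mu_j|\ge1/L$, the contributions of these indices to $X^T\mathsf GX$ and $\Gamma(t)$ differ by at most $W^CL^3n^{-0.01}=\omega$.

*Distant eigenvalues.* Let $K=\frac1N\sum u_ju_j^T/(t-\mu_j)$, summed over the remaining indices. By (3), $\|K\|_F^2=O(1/L)$. Moreover $\int|\operatorname{tr}KR|\,dt\le C\ell\sum_jr_j/N=\omega$. By Lemma 3 and A.2, for most $t$ both contributions are within $\omega$ of the scalar matrix $\big(\frac1N\sum\phi_j/(t-\mu_j)\big)I$. $\square$

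## Appendix D. The effect of a batch on the counting function

Differentiating in $k$ and using $\Phi(t)+t\rho(t)/2=\theta/\pi$, we find, for $0\le k\le CW$,
$$(N+k)\,\Phi\Big(t\sqrt{N/(N+k)}\Big)=N\Phi(t)+k\theta/\pi+O(1).\tag{6}$$

Call $H$ *rigid* if $\mathcal N_H(t)=N\Phi(t)+\xi(\theta)+O(T)$ for most $t$, where $\xi$ is $W^C$-Lipschitz. For a function $\psi$ on $[-2,2]$, put
$$m_\psi(t)=\int\frac{\psi(x)\rho(x)}{t+\mathrm i0-x}\,dx .$$

**Lemma 5 (Coarse effect).** *In Lemma 4, suppose that $H$ is rigid. Suppose also that $\phi_j=\psi(\mu_j)+h_j$ for $|\mu_j|\le2$, where $\psi$ is $W^C$-Lipschitz with values in $[\eta,2]$. Put $h(t)=\frac1N\sum_jh_j/(t-\mu_j)$. With probability $1-\omega$, for most $t$ at distance at least $n^{-1/2}$ from $\{\mu_j:h_j\ne0\}$,*
$$\mathcal N_{H'}(t)-\mathcal N_H(t)=\frac k\pi\arg\big(t-m_\psi(t)-h(t)\big)+O(T),$$
*where the argument lies in $(0,\pi)$.*

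*Proof.* We compare $\Gamma(t)$ with a matrix that does not depend on $H$, and then identify the counting function of that matrix using the GOE.

Let $n^{-c}$, with $c\le1/10$, bound the measure of the exceptional set in the definition of rigidity. Put $\Lambda=\lfloor n^{c/2}\rfloor$ and
$$\mathcal C=\frac1\pi\sum_{i=1}^\Lambda\frac{v_iv_i^T-v_i'v_i'^T}{i},$$
where $v_i,v_i'\in\mathbb R^k$ are independent standard Gaussian vectors.

Let $\mathcal I$ be the interval with center $t$ and radius $\Lambda/(N\rho(t))$. For most $t$ we have $\rho(t)\ge\Lambda^{-1/4}$, and the exceptional set meets the double of $\mathcal I$ in measure less than $1/N$. By monotonicity,
$$\mathcal N_H(t')-\mathcal N_H(t)=N\rho(t)(t-t')+O(T)\qquad\text{for all }t'\in\mathcal I.$$
Thus the $i$th eigenvalue in $\mathcal I$ on either side of $t$ is at distance $(i+O(T))/(N\rho(t))$ from $t$.

Consider the terms of $\Gamma(t)$ with $\mu_j\in\mathcal I$. Remove the $CT$ closest on each side, a change of rank $O(T)$. In the others replace $\phi_j$ by $\psi(t)$, a change of norm $\omega$. The terms now have the form $\pm\psi(t)\rho(t)\,zz^T/(i+O(T))$.

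Replace each denominator by $i+C'T$ or $i-C'T$, according to the sign of the term. This bounds the sum from above or from below in the semidefinite order. After a shift of the index, each bound differs in $O(T)$ rank-one terms from a copy of $b\,\mathcal C$, where
$$b=\pi\psi(t)\rho(t)=-\operatorname{Im}m_\psi(t).$$

By A.2, the sum of the terms with $\mu_j\notin\mathcal I$ is within $\omega$ of its expectation. By (3) and summation by parts, this expectation is $(\operatorname{Re}m_\psi(t)+h(t))I$ up to an error $W^C/\Lambda+\omega$.

Discard the $t$ for which $b$ is smaller than the square root of these errors. They form a set of measure $\omega$. Put $x=(t-\operatorname{Re}m_\psi(t)-h(t))/b$. For $t'=t\pm\omega$, we have found copies $\mathcal C_1,\mathcal C_2$ of $\mathcal C$ such that, with probability $1-\omega$,
$$\mathcal N_{\mathcal C_1}(x+\omega)-O(T)\le\mathcal N_{\Gamma(t)}(t')\le\mathcal N_{\mathcal C_2}(x-\omega)+O(T).\tag{7}$$

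The proof of (7) used only the counting function of $H$. It therefore applies when $H'$ is a GOE matrix of order $N+k$ with off-diagonal variance $1/N$, and $H$ is its corner of order $N$. In that case $X^T\mathsf GX$ has exactly the law of $\Gamma(t)$ with $\phi_j=1$, the opposite corner has norm $\omega$, and $x=\cot\theta$. By A.1 and (6),
$$\mathcal N_{H'}(t)-\mathcal N_H(t)=k\theta/\pi+O(T).$$
Combine this with (7) for most $\theta$, and use monotonicity in $x$. For each real $x$ we obtain
$$\mathcal N_{\mathcal C}(x)=\frac k\pi\operatorname{arccot}x+O(T)$$
with probability $1-\omega$. Substitute this in (7) for the original $H$ and apply Lemma 4. $\square$

**Lemma 6 (Fine effect).** *In Lemma 4, let $k=w$ and $q=\eta/2$. Put*
$$\nu_j=\mu_j+\frac{w\phi_j}{N\mu_j}\quad\text{if }|\mu_j|\ge\beta/2,\qquad \nu_j=\mu_j\quad\text{otherwise}.$$
*Consider those $t$ with $|t|\ge\beta$ for which every subinterval of length $1/N$ of $[t-W/N,t+W/N]$ contains $O(T)$ points $\nu_j$. With probability $1-\omega$, most such $t$ satisfy*
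$$\big|\mathcal N_{H'}(t)-\mathcal N_\nu(t)-w1_{t<0}\big|\le\#\{j:|\nu_j-t|<\beta^2/N\}.$$

*Proof.* Let $t'=t\pm\omega$, and let $\Xi$ have rows $\sqrt{\phi_j/N}\,z_j^T$. Compute the inertia of
$$\begin{pmatrix}\operatorname{diag}(\mu_j-t)&\Xi\\\Xi^T&-t'I\end{pmatrix}$$
from each of its two Schur complements. This gives
$$\mathcal N_H(t)+\mathcal N_{\Gamma(t)}(t')=w1_{t<0}+\mathcal N_{E+Y}(0),$$
where
$$E=\operatorname{diag}\Big(\mu_j-t+\frac{w\phi_j}{Nt'}\Big),\qquad Y=\frac{\Xi\Xi^T-\mathbb E\,\Xi\Xi^T}{t'}.$$
Since $\phi_j\le2\eta$, A.2 gives w.o.p.
$$\max_{i,j}|Y_{ij}|\le\frac{C\eta\sqrt w\,\ell^2}{N\beta}=\frac{CT^{-15}\ell^2}{N}.$$
Direct substitution gives $|E_{jj}-(\nu_j-t)|\le\frac WN(|\nu_j-t|+\omega)$.

Restrict $E$ and $Y$ to the indices with $|\nu_j-t|\ge\beta^2/N$. On these, $E_{jj}=(1+o(1))(\nu_j-t)$. Use the hypothesis within distance $W/N$ of $t$. Beyond that distance use (3) and $|\nu_j-\mu_j|\le W/N$. We get
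$$\sum_j|E_{jj}|^{-1}\le CN(T/\beta^2+T\ell)\le CNT^{11}.$$
Hence $\big\||E|^{-1/2}Y|E|^{-1/2}\big\|_F\le CT^{-4}\ell^2<1$, and the restrictions of $E+Y$ and $E$ have the same inertia.

Restoring $d$ omitted indices increases each of the two counts by between $0$ and $d$. Lemma 4 completes the proof. $\square$

## Appendix E. Every admissible vector is close to a graph spectrum

*Proof of Theorem 2.* We show that Algorithm 2 succeeds with probability $1-\omega$.

**Step 1: conditioning the base.** On the base, let $k_0=\operatorname{tr}Q$. For $i=1,2$, let $k_i$ be the number of pairs $a<b$ with $P_{ab}+Q_{ab}=i$. Prescribe integer values such that
$$\begin{aligned}k_0&=\textstyle\sum_j\gamma_j^++O(1),\\ 2k_1+k_0+NW&=\|\gamma^-\|^2+O(1),\\ 2k_1+4k_2+k_0+N(n-2N)&=\tfrac12\|\gamma\|^2+O(1).\end{aligned}\tag{8}$$

By monotonicity, the alternating sums of $\gamma_j$ and of $\gamma_j^2$ over $j\ge2$ are $O(\sqrt n)$ and $O(n)$. Together with (b), this gives
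$$\textstyle\sum_j\gamma_j^+=n/4+O(\sqrt n),\qquad\|\gamma^-\|^2=n^2/8+O(n),\qquad\|\gamma\|^2=n^2/2+O(n\sqrt\ell).$$
Hence $k_0,k_1,k_2$ are within $O(\sqrt\ell)$ standard deviations of their means. By Stirling's formula, the prescribed values occur with probability at least $n^{-C}$. So A.1 and Lemma 2 still hold w.o.p. after conditioning, and we fix such a base.

Whatever feasible weights are used, w.o.p. each new vertex has degree $N+O(W\sqrt n)$, by Lemma 3. The $-$ supports have total size $NW/2+O(W\sqrt n)$. The final graph therefore satisfies
$$\operatorname{tr}A^\pm=\textstyle\sum_j\gamma_j^\pm+O(1),\qquad\operatorname{tr}(A^\pm)^2=\|\gamma^\pm\|^2+O(n^{2/3}).\tag{9}$$

**Step 2: the heavy and balancing batches.** Fix a sector and put $\tau_i=(\gamma_i^\pm+\frac12)/s$. By (a) and (6),
$$\mathcal N_\tau(t)=N\Phi(t)+W\theta/\pi+O(T)\qquad\text{for all }t.$$

Let $\zeta=e^{-\mathrm i\theta}$, so that $t=\zeta+\zeta^{-1}$, and let $r=1-\eta$. Expand
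$$(1-x)^{-\eta^3}=1+\sum_{i\ge1}c_ix^i,\qquad 0<c_i\le\eta^3 .$$
With $U_i$ the Chebyshev polynomials of the second kind, define
$$\psi(x)=1-\sum_{i\ge1}c_ir^{2i}U_{4i-2}(x/2).\tag{10}$$
The balancing weights are $\psi(\mu_j)$ for $|\mu_j|\le2$, and $1$ otherwise.

Since $|U_i|\le i+1$ on $[-1,1]$, we have $|\psi-1|=O(\eta)$. Also $\psi$ is $W$-Lipschitz and $\int\psi\rho=1$. By (3), the weights are feasible.

The function $U_i(x/2)$ has transform $m(t)=\zeta^{i+1}$. For the three profiles $2-\eta$, $\psi$ and $\eta$, the quantity $t-m(t)$ therefore equals
$$\zeta^{-1}(1-r\zeta^2),\qquad\zeta^{-1}(1-r^2\zeta^4)^{-\eta^3},\qquad\zeta^{-1}(1+r\zeta^2),$$
respectively. The three arguments are continuous in $\theta$, vanish at $\theta=0$, and are $W$-Lipschitz. Because $w'\eta^3=w$, their sum with multiplicities $w,w',w$ is exactly $W\theta$.

The starting matrix is rigid by A.1 and interlacing. Apply Lemma 5 to the heavy batch and then to the balancing batch. The resulting extension $H$ is rigid, and for most $t$,
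$$\mathcal N_\tau(t)-\mathcal N_H(t)=\frac w\pi\arg\big((1-\eta/2)t+\mathrm i\eta\sin\theta\big)+O(T).\tag{11}$$
For $|t|\ge\beta/2$, the right side is $w1_{t<0}+w\eta\rho(t)/t+O(T)$, since $w\eta^2/\beta^2\le1$.

**Step 3: the weights of the light batch.** Let
$$\mathcal Z=\{2\cos\theta:|\sin2\theta|\ge\beta\}.$$
On $\mathcal Z$ we have $|t|\ge\beta$ and $\rho(t)\ge\beta/(2\pi)$.

Let $\mathcal J$ consist of the $j$ with $\mu_j\in\mathcal Z$ such that (11) holds somewhere in each of $(\mu_j-1/N,\mu_j)$ and $(\mu_j,\mu_j+1/N)$. By (3), only $\omega N$ indices with $\mu_j\in\mathcal Z$ are missing from $\mathcal J$.

Put $j^*=j+w1_{\mu_j<0}$. For $j\in\mathcal J$, (11) gives $\mathcal N_\tau(\mu_j)=j^*+w\eta\rho(\mu_j)/\mu_j+O(T)$. Inverting the counting function of $\tau$,
$$\tau_{j^*}=\mu_j+\frac{w\eta}{N\mu_j}+d_j,\qquad|d_j|\le\frac{CT}{N\rho(\mu_j)}.\tag{12}$$
In particular $\sum_{\mathcal J}|d_j|=O(T)$.

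Choose $\alpha_0,\alpha_1$ so that $d_j'=d_j-\alpha_0-\alpha_1\tau_{j^*}$ satisfies
$$\sum_{\mathcal J}d_j'=\sum_{\mathcal J}\mu_jd_j'=0.$$
The matrix of this $2\times2$ system is $N(I+o(1))$. So $\alpha_0,\alpha_1=O(T/N)$, and $d_j'$ also obeys the bound in (12).

Let $\tau_i'=\tau_i-\alpha_0-\alpha_1\tau_i$, except that $\tau_1'=\tau_1$ in the $+$ sector. Then $\mathcal N_{\tau'}=\mathcal N_\tau+O(T)$. We aim at $\tau'$, and show in Step 7 that it is close to $\tau$. The light weights are
$$\phi_j=\eta+h_j,\qquad h_j=N\mu_jd_j'/w\ \text{ for }j\in\mathcal J,\qquad h_j=0\ \text{ otherwise}.\tag{13}$$
They are feasible, because $\sum_jh_j=0$ and $|h_j|\le CT^{-154}=o(\eta^{3/2}\ell^{-4})$. In the notation of Lemma 6, they give $\nu_j=\tau'_{j^*}$ for all $j\in\mathcal J$.

**Step 4: the final counting function.** Let $H'$ be the final matrix and $D=\mathcal N_{H'}-\mathcal N_{\tau'}$. By (3), $|D|=O(W)$ everywhere.

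Suppose first that $t$ is at distance at least $n^{-1/2}$ from $\mathcal Z$. Using $\sum d_j'=0$, and then (12) and (3),
$$h(t)=\frac1w\sum_{\mathcal J}\frac{\mu_jd_j'}{t-\mu_j}=\frac tw\sum_{\mathcal J}\frac{d_j'}{t-\mu_j}=O\Big(\frac{|t|\,T\ell}{w}\Big).$$
Subtracting $h(t)$ multiplies the real part of the complex number in (11) by $1+O(T\ell/w)$. This changes its argument by $O(T\ell/w)$. Lemma 5 now gives $|D(t)|=O(T\ell)$ for most $t\notin\mathcal Z$.

For most $t\in\mathcal Z$, every index with $|\mu_j-t|\le W^2/N$ belongs to $\mathcal J$. These indices are consecutive, and by (3) the corresponding points $\nu_j=\tau'_{j^*}$ extend beyond $t\pm W/N$. So $\nu$ and $\tau'$ have the same points within $W/N$ of $t$, and
$$\mathcal N_\nu(t)+w1_{t<0}=\mathcal N_{\tau'}(t).$$
Lemma 6 applies and gives
$$|D(t)|\le\#\{i:|\tau_i'-t|<\beta^2/N\}.$$
The right side is $O(T)$, and its integral in $t$ is $O(\beta^2)$.

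The complement of $\mathcal Z$ has $\theta$-measure $O(\beta)$, and $|d\theta/dt|\le1/\beta$ on $\mathcal Z$. Altogether,
$$\int_0^\pi|D|\,(|D|+T)\,d\theta\le CT^2\ell^2\beta+CT\beta+\omega\le CT^{-3}\ell^2.\tag{14}$$

**Step 5: no outliers are created.** Let $\hat H=H'-\iota vv^T/s$, where $v$ has all entries 1, except for $2^{-1/2}$ at the unpaired vertex. Then $\hat H$ is $B$ bordered by the centered columns $\hat X$, with a corner of norm $\omega$.

Put $t=2+n^{-3/5}$ and $\mathsf G=(t-B)^{-1}$, which is positive definite. By A.1,
$$\operatorname{tr}\mathsf G\le(1+\omega)N,\qquad\|\mathsf G\|_F^2\le\|\mathsf G\|\operatorname{tr}\mathsf G=O(n^{8/5}).$$
Every column has $\|2\Sigma\|\le2-\eta$, where we take $2\Sigma=I$ for the unpaired vertex. Apply Lemma 3 to each column given the earlier ones. This gives $\hat X^T\mathsf G\hat X\preceq(2-\eta+\omega)I$, so the Schur complement of $t-B$ in $t-\hat H$ is positive definite.

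The same argument applies to $-\hat H$. Hence $\|\hat H\|\le2+n^{-3/5}$. All eigenvalues of $H'$ satisfy this bound, except the largest one in the $+$ sector. It also follows that $\|A-J/2\|=O(\sqrt n)$.

**Step 6: from counting functions to eigenvalues.** Let $x$ be the spectrum of $H'$. In the $+$ sector, delete the first entry of $x$, $\tau$ and $\tau'$. Clip $x$ and $\tau'$ to $[-2,2]$ for the moment. This moves $O(W)$ entries by $O(n^{-3/5})$, a change of norm $\omega/\sqrt N$.

A point $t$ lies between $x_i$ and $\tau_i'$ for $|D(t)|$ indices $i$. For each of them, concavity of $\rho$ gives
$$\tfrac12N\rho(t)\,|t-\tau_i'|\le N|\Phi(t)-\Phi(\tau_i')|\le|D(t)|+O(T).$$
Write $(x_i-\tau_i')^2$ as the integral of $2|t-\tau_i'|$ between the two points. Since $|dt|/\rho(t)=2\pi\,|d\theta|$, (14) yields, also for the unclipped vectors,
$$\|x-\tau'\|\le C\epsilon/\sqrt N,\qquad\epsilon=T^{-3/2}\ell.\tag{15}$$

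**Step 7: the largest eigenvalue and the affine correction.** The two vertices of base pair $a$ have degree $N+s(B^+\mathbf 1)_a+O(W)$. By (9), the mean degree is $\|\gamma\|^2/n+O(n^{-1/3})$, which is $N+O(W)$. By Lemma 2 and Step 1, the variance of the degrees is $n/4+O(n^{2/3})$. Lemma 1 and (b) give
$$\lambda_1=\gamma_1+O(n^{-1/4}).$$

Together with (9), this shows that in each sector
$$\sum x_i=\sum\tau_i+\omega,\qquad\sum x_i^2=\sum\tau_i^2+\omega .$$
By (15) and Cauchy–Schwarz, the same relations hold with $\tau'$ in place of $x$ and error $O(\epsilon)$. Expanding them,
$$(N+o(N))\alpha_0+\alpha_1\sum\tau_i=O(\epsilon),\qquad\alpha_0\sum\tau_i+\alpha_1\sum\tau_i^2=O(\epsilon).$$
Since $\sum\tau_i=o(N)$ and $\sum\tau_i^2\sim N$, we get $\alpha_0,\alpha_1=O(\epsilon/N)$. Thus (15) holds with $\tau$ in place of $\tau'$.

Multiply by $s$ and merge the two sectors. Sorting two vectors does not increase their distance, so
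$$\|\sigma(G)-\gamma\|\le CT^{-3/2}\ell+O(n^{-1/4})\le n^{-\delta}.\qquad\square$$

## Appendix F. The average spectrum is admissible and evenly spaced

In this appendix $G$ is uniform on $\mathcal G$, and
$$H=(2A+I)/\sqrt n=B+J/\sqrt n .$$
Here $B$ has zero diagonal and independent uniform entries $\pm n^{-1/2}$ above it.

**Lemma 7.** *The vector $\mathbb E\,\sigma(G)$ is $\delta$-admissible. So is $\frac1M\sum_i\sigma(G_i)$, with probability $1-o(1)$ uniformly in $M$.*

*Proof.* As in part 1 of Lemma 2, the degrees have variance $n/4+O(n^{2/3})$ w.o.p. By A.1, interlacing and Lemma 1, the following hold w.o.p.:

- condition (a), with $n^{\delta/2}$ and $n^{-0.65}$ in place of $n^\delta$ and $n^{-3/5}$;
- $\lambda_1=\|\sigma(G)\|^2/n+\frac12+O(n^{-1/3})$ and $\lambda_1=n/2+O(\ell)$.

Call such graphs typical. Atypical graphs have mass at most $n^{-10}$ under the uniform measure. By Markov's inequality, the same holds for the empirical measure with probability $1-o(1)$. Ignoring them changes the average by $O(n^{-9})$.

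The first condition says exactly that each eigenvalue lies in a prescribed interval, so it is preserved by averaging. For $j\ge2$ the interval for $\lambda_j$ has length $O(n^{-0.15})$. The typical spectra thus have squared diameter $O(n^{0.7})$. The squared norm of their average differs from the average of their squared norms by at most this amount, which proves the last condition in (b).

The sum of the eigenvalues is always zero. Finally, the mean degree $\|\sigma(G)\|^2/n$ has expectation $(n-1)/2$ and variance at most $1/2$. Chebyshev's inequality gives the remaining condition on $\gamma_1$. $\square$

*Proof of Theorem 3.* Let $g_j(H)$ be the $j$th gap of $H$. Fix $\kappa>0$, and let all sums run over $\kappa n\le j\le(1-\kappa)n$. By Theorem 1 and Cauchy–Schwarz, it suffices to prove that
$$\sum_j\Big|\mathbb E\,g_j(H)-\frac1{n\rho(t_j)}\Big|=o(1).\tag{16}$$
The random graph theorem of [12] allows loops. We therefore reduce to A.5 by a replacement argument in the manner of [25].

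Let $\varsigma=n^{-0.9}$, and let
$$H'=\sqrt{1-\varsigma}\,B+J/\sqrt n+\sqrt\varsigma\,\mathrm{GOE}.$$
By A.1, A.5 and Fatou's lemma, $\mathbb E\,g_j(H')\ge(1-o(1))/(n\rho(t_j))$ uniformly in $j$. By A.1, the sums of the two sides agree up to $o(1)$. Hence (16) holds for $H'$.

To compare $H$ with $H'$, let $\chi$ be a smooth function supported in $(-1,1)$, with $\chi(0)=1$. For either matrix, w.o.p.,
$$g_j=\int_{-2}^2\chi(\mathcal N(t)-j)\,dt.$$
Replace $\mathcal N$ by the smoothed count
$$\tilde{\mathcal N}_H(t)=\frac1\pi\operatorname{Im}\operatorname{tr}\log(t+\mathrm in^{-1.01}-H),$$
and likewise for $H'$. Summed over $j$, the error is at most $C\int_{-2}^2|\mathcal N-\tilde{\mathcal N}|\,dt=O(n^{-0.01}\ell)$. By A.1, for each $j$ only a fixed interval of $t$ of length $n^{-0.99}$ contributes w.o.p. It remains to show, for fixed $t$ and $j$, that
$$\mathbb E\,\chi(\tilde{\mathcal N}_H(t)-j)-\mathbb E\,\chi(\tilde{\mathcal N}_{H'}(t)-j)=O(n^{-1/4}).\tag{17}$$

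Replace the off-diagonal entries one at a time, and then increase the common variance of the Gaussian diagonal continuously from $0$ to $2\varsigma/n$. Every intermediate matrix has the form $B''+\sqrt n\,ee^T$, where $e=\mathbf 1/\sqrt n$ and $B''$ satisfies A.1 and has symmetrically distributed entries.

Let $\mathsf G_0$ be the resolvent of $B''$ at $t+\mathrm in^{-0.99}$. Sign invariance and A.2 give, w.o.p.,
$$|e^T\mathsf G_0e|=1+o(1),\qquad\|\mathsf G_0e\|_\infty\le1 .$$
By the Sherman–Morrison formula, the resolvent $\mathsf G$ of the full matrix also has entries $O(1)$ there. The quantity $\operatorname{Im}z\cdot\max_{a,b}|\mathsf G_{ab}(z)|$ is nondecreasing in $\operatorname{Im}z$. So at height $n^{-1.01}$ the entries are $O(n^{0.02})$, and this persists if one entry of the matrix changes by $O(\ell/\sqrt n)$.

The derivatives of $\chi(\tilde{\mathcal N}-j)$ of order at most five in one entry are therefore $O(n^{0.1})$ w.o.p., and they are always polynomially bounded. The old and new centered off-diagonal entries have the same first three moments, and their fourth moments differ by $O(\varsigma/n^2)$. Taylor's formula bounds the total error from these entries by
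$$O\big(n^{0.1}\cdot n^2(\varsigma n^{-2}+n^{-5/2})\big)=O(n^{-0.4}).$$
Gaussian integration by parts bounds the error from the diagonal by $O(n^{0.1}\varsigma)$. This proves (17), and hence (16). $\square$
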